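# Optimal Memory Exponents for Lossless Codes with Maximum and Average Length Criteria

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much memory a lossless code needs in order to be nearly optimal for maximum length and average length at once. The source is known, memoryless and non-uniform, with positive probabilities $p$ on a finite alphabet. Each symbol receives a real-valued length which may depend on the preceding $k$ symbols. For any fixed convex combination of the two criteria with positive weights, the least excess pay-off per symbol is shown to be $e^{-kE+O(\log k)}$, whereas block codes of length $k$ have an excess of order $1/k$. If $u$ is uniform and $\phi(a)=-\log\sum_x p(x)^{1-a}u(x)^a$, then $E=\phi(a)$ at the unique positive solution of $\phi(a)=\phi(2a)$. This exponent is strictly smaller than the Chernoff information of $p$ and $u$. The exponent is also found when maximum length is replaced by an exponential average with positive parameter. It equals the corresponding Chernoff information for small values of the parameter and is strictly smaller for large values. Finally, the trade-off between the exponents of the two criteria is determined, except at one critical point, across which it jumps from a positive value to zero.

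## I. Introduction

Charalambous, Charalambous and Rezaei [1] minimize $\alpha$ times the maximum codeword length plus $1-\alpha$ times the average codeword length, over real-valued lengths satisfying the Kraft inequality. Their optimal code is the Shannon code of a weight vector formed by scaling the source probabilities and merging the smallest ones. Their coding theorem applies this construction to long blocks.

This pay-off has a property which neither of its terms has. For a memoryless source and real-valued lengths, past symbols do not help to reduce the average length, and they do not help to reduce the maximum length. They do help to reduce a combination of the two. An encoder can use the Shannon lengths while the data look typical, and move towards equal lengths when they do not. The objective of this paper is to find how much the last $k$ symbols are worth for this purpose.

### A. Problem Formulation and Discussion of Results

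Let $\mathcal X$ be an alphabet of size $m\ge2$. Throughout, $p$ is a non-uniform probability vector on $\mathcal X$ with positive entries. Probability vectors are extended to words as product measures. Logarithms are natural, $D(\cdot\|\cdot)$ is relative entropy, $\mathbb H(p)$ is entropy, and $\mathbb H_b(p)=\frac1{1-b}\log\sum_xp(x)^b$ is Rényi entropy.

A *code of memory $k$* is a table of real lengths $l(x|s)$, for $x\in\mathcal X$ and $s\in\mathcal X^k$, with $\sum_xe^{-l(x|s)}\le1$ for every context $s$. Let $s\circ y$ denote the last $k$ symbols of the word $sy$. From an initial context $s$, a message has length
$$l(x^n|s)=\sum_{i=1}^n l(x_i\,|\,s\circ x^{i-1}).$$
These lengths satisfy the Kraft inequality on $\mathcal X^n$. Rounding once per message therefore gives a prefix code with the same rates. As in arithmetic coding with a context model, the memory restriction applies to the assignment of lengths.

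The average, maximum and exponential length rates are
$$\mathbb L_0(l)=\sum_{s,x}p(s)p(x)l(x|s),\qquad \mathbb L_\infty(l)=\lim_{n\to\infty}\frac1n\max_{x^n}l(x^n|s),$$
$$\mathbb L_t(l)=\lim_{n\to\infty}\frac1{nt}\log\sum_{x^n}p(x^n)e^{t\,l(x^n|s)},\qquad 0<t<\infty .$$
The limits exist and do not depend on $s$ (Lemma 1). Shortening a length cannot increase a rate. It is therefore assumed that the Kraft inequality is tight, so that $q(\cdot|s)=e^{-l(\cdot|s)}$ is a probability vector.

**Problem 1.** Given $p$, $k$, $\alpha\in(0,1)$ and $t\in(0,\infty]$, minimize $\alpha\mathbb L_t(l)+(1-\alpha)\mathbb L_0(l)$ over codes of memory $k$.

For $k=0$ this is the main problem of [1] when $t=\infty$, and its two-parameter problem when $t<\infty$. Define
$$\theta=\frac t{1+t},\qquad u(x)=\frac{p(x)^{1-\theta}}{\sum_{x'}p(x')^{1-\theta}}.$$
For $t=\infty$ this means $\theta=1$ and $u$ uniform. In all cases $u\ne p$. The code $q=p$ minimizes $\mathbb L_0$, and the code $q=u$ minimizes $\mathbb L_t$ [2], [3]. The two redundancies of a code are
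$$\delta=\mathbb L_0(l)-\mathbb H(p)=\sum_sp(s)D\big(p\,\|\,q(\cdot|s)\big),\qquad \gamma=\mathbb L_t(l)-\mathbb H_{1-\theta}(p).$$
The optimal excess pay-off in Problem 1 is
$$\varepsilon_k=\inf_l\{\alpha\gamma+(1-\alpha)\delta\}.$$

The results are expressed through the functions
$$\phi(a)=-\log\sum_xp(x)^{1-a}u(x)^a,\qquad G(\mu)=(1+\mu)\,\phi\Big(\frac1{1+\mu}\Big),\quad\mu>-1,$$
and the quantities
$$M(\lambda)=\min\Big\{G(\lambda),\,2G\Big(\frac{\lambda-\theta}2\Big)\Big\},\qquad E=\max_{\lambda\ge0}\frac{M(\lambda)}{1+\lambda}.\tag{1}$$
The main result, Theorem 2, is that for fixed $p$, $t$ and $\alpha\in(0,1)$,
$$\varepsilon_k=e^{-kE+O(\log k)}.$$
For the maximum and average length pay-off, (1) reduces to $E=\phi(a_0)$, where $a_0$ is the positive solution of $\phi(a_0)=\phi(2a_0)$.

One might expect the answer to be the Chernoff information $C=\max_a\phi(a)$, since the encoder must choose between $p$ and $u$ after seeing $k$ symbols. There is, however, a second obstruction. An encoder which has chosen $p$ can be fed a costly continuation before its window reveals the change. This loss must be covered by earlier savings, and the window alone must certify that those savings were made. The second term of $M$ measures this effect. It makes $E<C$ for $t=\infty$ and for all sufficiently large $t$, while $E=C$ for all sufficiently small $t$ (Proposition 3).

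Theorem 3 treats the two redundancies separately. Under the constraint $\delta\le e^{-kB}$, it gives the exact exponent of the least $\gamma$ for every positive $B$ below a critical value $B^*$. This exponent stays bounded away from zero as $B$ increases to $B^*$. For $B>B^*$, the redundancy $\gamma$ cannot tend to zero at all.

### B. Relations to Literature

The cost of limiting the maximum length of a single prefix code is studied in [4], [5], and optimal limited-length codes are computed in [6], [7]. These works and [1] concern symbol or block codes. For block codes the excess pay-off per symbol is of order $1/k$ (Proposition 1). Shayevitz, Meron, Feder and Zamir [8] find a similar contrast between polynomial and exponential decay in a different problem, where the resource is decoding delay and the criterion is average length alone.

Codes of memory $k$ are stationary bounded-recall predictors in the sense of Schneider and Vodrahalli [9], whose model is the closest to the present one. For linear rewards, they show that the optimal regret per round against the best expert is of order $k^{-1/2}$. They also show that standard algorithms fail when run on a sliding window, following a related result of Zapechelnyuk [10]. Remark 2 is an analogue of this failure. Keeping the regret against one distinguished expert very small is studied in [11]–[13], for linear losses and without a bound on recall. In particular, Kapralov and Panigrahy [12] make that regret exponentially small. The author knows of no earlier determination of the exponents found here.

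Several tools are classical. If $M$ is replaced by $G$, the exponents below become those of Chernoff [14] and Hoeffding [15] for hypothesis testing. Lemma 1 is the usual description of a Perron root or a maximum cycle mean by a potential; see [16] for cycle means. Forming a predictor by averaging a target function backwards in time is an idea used by Cover [17]. The converse uses the method of types [2] and the cyclic shift argument of Spitzer [18].

Section II constructs the codes. Section III proves the converse and the main theorems. Examples are given in Section IV and open questions in Section V. Auxiliary proofs are collected in the Appendix.

## II. Optimal Weights and Reserve Rule

This section first relates Problem 1 to the weights of [1], and then constructs codes with exponentially small redundancies. The next two propositions are elementary and serve for comparison only.

**Proposition 1.** Let $\alpha\in(0,1)$. The minimum of $\alpha\max l(x^n)+(1-\alpha)\sum p(x^n)l(x^n)$ over real-valued block codes of length $n$ is
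$$n\big(\alpha\log m+(1-\alpha)\mathbb H(p)\big)+h(\alpha)+o(1),$$
where $h$ is the binary entropy function.

**Proposition 2.** For $t=\infty$, the optimal value of Problem 1 is the maximum of the conditional entropy $\mathbb H_w(X_{k+1}|X^k)$ over probability vectors $w$ on $\mathcal X^{k+1}$ with the following two properties: $w\ge(1-\alpha)p$, and the first $k$ and last $k$ coordinates have the same distribution.

*Proof of Propositions 1 and 2.* See Appendix A. ∎

For $k=0$ the maximizer is the merged vector $w(x)=\max\{(1-\alpha)p(x),w^*\}$ of [1], where $w^*$ normalizes the sum. For $k\ge1$ the condition on the marginals couples the contexts.

**Remark 1.** Nothing is gained by letting the table vary periodically in time. The average of the tables over a period satisfies the Kraft inequality, and the three rates are convex in the lengths and independent of the starting phase. Hence the lower bounds of this paper also apply to periodic codes of memory $k$, including block codes of length at most $k+1$.

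Write $Z(v)=\log\big(p(v)/u(v)\big)$ for a word $v$.

**Remark 2.** Let $t=\infty$. The mixture $w=\alpha u+(1-\alpha)p$ of product measures attains the asymptotics of Proposition 1, but its sliding version $q(x|s)=w(sx)/w(s)$ fails. With $g(z)=\log(\alpha+(1-\alpha)e^z)$,
$$l(x|s)-\log m=g\big(Z(sx)-Z(x)\big)-g\big(Z(sx)\big).$$
Take two symbols whose values of $Z$ have opposite signs. Form from them a word of length $k+1$ whose total $\zeta$ satisfies $|\zeta|\le\max_x|Z(x)|$, and repeat it periodically. Then $Z(sx)=\zeta$ at every position. Since $g''>0$, each symbol has excess length at least $c-g'(\zeta)Z(x)$, where $c>0$ does not depend on $k$. Averaging over a period gives $\gamma\ge c-O(1/k)$.

From now on $k\ge1$, $t\in(0,\infty]$ and $\rho=1+t$, so that $1/\rho=1-\theta$. For a non-negative function $f$ on $\mathcal X^k$, define
$$\langle f\rangle=\sum_su(s)f(s),\qquad Qf(s)=\sum_xu(x)f(s\circ x),$$
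$$N_qf(s)=\bigg(\sum_xq(x|s)\Big(\frac{u(x)f(s\circ x)}{q(x|s)}\Big)^{\rho}\bigg)^{1/\rho}.$$
For $\rho=\infty$, this and all similar norms are read as maxima. Let $R$ be the operator $N_q$ of the code $q=p$.

These operators are monotone, positively homogeneous and subadditive. Comparing $L^1$ and $L^\rho$ norms gives $Qf\le N_qf$, and in particular $Qf\le Rf$. Also $\langle Qf\rangle=\langle f\rangle$, and $Q^kf$ is the constant $\langle f\rangle$.

For a non-negative function $g$ of $y\in\mathcal X^j$, put $\|g\|=\big(\sum_yp(y)g(y)^\rho\big)^{1/\rho}$. Then
$$R^jf(s)=\big\|f(s\circ y)\,e^{-Z(y)}\big\|.\tag{2}$$
Thus $R^kf$ is a constant as well. So is $\kappa=R1$, and $\kappa>1$ because $u\neq p$.

**Lemma 1.** For every code of memory $k$, the rate $\mathbb L_t$ exists and does not depend on the initial context, and $\gamma\ge0$. Moreover:

1. If $K>0$ and $N_qK\le e^{c}K$, then $\theta\gamma\le c$.
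2. There is a function $K$ with $\min_sK(s)=1$ and $N_qK\le e^{\theta\gamma}K$.

*Proof.* See Appendix B. ∎

Such a function $K$ will be called a *reserve*. For $t=\infty$, the inequality in part 2 reads
$$l(x|s)\le\log m+\gamma+\log K(s)-\log K(s\circ x),$$
so a long codeword must be paid for by a fall in the reserve.

The codes are built from a set $\mathcal A\subseteq\mathcal X^k$ of *trusted* contexts, in which the Shannon lengths are used. Define
$$\eta=R^k1_{\mathcal A},\qquad \beta=\sum_{j=0}^k\big\langle1_{\mathcal A}\,R^j1_{\mathcal A}\big\rangle,\qquad Tf=1_{\mathcal A}\,Rf+1_{\mathcal A^c}\,Qf.$$
The reserve rule is
$$K=1+(\kappa-1)\sum_{n=0}^{2k-1}\Big(1+\frac{n+1}{2k}\Big)T^n1_{\mathcal A},\tag{3}$$
$$q(x|s)=\begin{cases}p(x),&s\in\mathcal A,\\[2pt] u(x)K(s\circ x)/QK(s),&s\notin\mathcal A.\end{cases}\tag{4}$$
A message may enter and leave $\mathcal A$ any number of times. The next lemma shows that it is nevertheless enough to control single windows and pairs of windows.

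**Lemma 2.** If $4k\kappa\eta\le1$, then the code (4) satisfies
$$\theta\gamma\le2(\kappa-1)\beta,\qquad \delta\le p(\mathcal A^c)\big(D(p\|u)+\log2+2k\log\kappa\big).$$

*Proof.* The operator $T$ is monotone, positively homogeneous and subadditive. It satisfies $Tf\le Rf$ and $T1=1+(\kappa-1)1_{\mathcal A}$. Put $f_n=T^n1_{\mathcal A}$. Then $f_n\le R^n1_{\mathcal A}$, and so
$$f_{n+1}\le Qf_n+1_{\mathcal A}R^{n+1}1_{\mathcal A}.$$
The first inequality at $n=k$ gives $f_k\le\eta$. Averaging the second under $u$ and summing over $n<k$ gives $\langle f_k\rangle\le\beta$.

If $0\le g\le\eta$, then $Tg\le Qg+\kappa\eta1_{\mathcal A}$. Take $g=Q^if_k$ and apply $T^{k-i-1}$ to obtain
$$T^{k-i}Q^if_k\le T^{k-i-1}Q^{i+1}f_k+\kappa\eta f_{k-i-1},\qquad0\le i<k.$$
Adding these inequalities yields
$$f_{2k}\le Q^kf_k+\kappa\eta\sum_{n<k}f_n\le\beta+\frac1{4k}\sum_{n<k}f_n.\tag{5}$$
By subadditivity and (5),
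$$\begin{aligned}TK&\le1+(\kappa-1)\sum_{n=0}^{2k}\Big(1+\frac n{2k}\Big)f_n\\&=K-\frac{\kappa-1}{2k}\sum_{n<2k}f_n+2(\kappa-1)f_{2k}\ \le\ K+2(\kappa-1)\beta.\end{aligned}$$

For the code (4), $N_qK=TK$. On $\mathcal A$ this is the definition of $R$. Outside $\mathcal A$, the ratio $u(x)K(s\circ x)/q(x|s)$ equals $QK(s)$ for every $x$. Since $K\ge1$, it follows that $N_qK\le e^{2(\kappa-1)\beta}K$, and Lemma 1 gives the bound on $\gamma$.

Finally, $f_n\le\kappa^n$, so $1\le K\le2\kappa^{2k}$. Hence $q(x|s)\ge u(x)/(2\kappa^{2k})$ outside $\mathcal A$. Trusted contexts contribute nothing to $\delta$, and the second bound follows. ∎

Before $\mathcal A$ is chosen, some properties of the exponents are needed. For $B>0$ define
$$F(B)=\max_{\lambda\ge0}\{M(\lambda)-\lambda B\},\qquad B^*=\max_{\nu\ge0}\frac{G(\nu)}{\nu+\theta}.\tag{6}$$
For $\tau\in[0,1]$ and probability vectors $r,r'$ on $\mathcal X$, define
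$$\begin{aligned}I&=(1-\tau)D(r\|p)+\tau D(r'\|p),\\ J&=(1-\tau)D(r\|u)+\tau\big(2D(r'\|u)-\theta D(r'\|p)\big).\end{aligned}\tag{7}$$

**Lemma 3.** The maxima in (1) and (6) are attained, and the following hold.

1. $0<E\le C$, $E<B^*$ and $F(E)=E$.
2. If $t=\infty$, the equation $\phi(a)=\phi(2a)$ has a unique positive solution $a_0$. It satisfies $a_0<1/2$ and $E=\phi(a_0)<C=B^*$.
3. $F$ is finite and convex on $(0,\infty)$, and positive on $(0,B^*]$. For $B\in(0,B^*]$, every maximizer $\lambda$ in (6) exceeds $\theta$, and some triple $(\tau,r,r')$ has $I=B$ and $J=F(B)$.
4. If $B>B^*$, some $r$ satisfies $D(r\|p)<B$ and $D(r\|u)<\theta D(r\|p)$.

*Proof.* See Appendix C. ∎

Let $r_a(x)=p(x)^{1-a}u(x)^ae^{\phi(a)}$ be the tilted probability vector. For $\mu\ge0$ and a word $v$, let $W_\mu(v)=r_{1/(1+\mu)}(v)/p(v)$. On words of any fixed length,
$$e^{-Z(v)}=W_\mu(v)^{1+\mu}e^{-|v|G(\mu)},\qquad\sum_vp(v)W_\mu(v)=1,\qquad\big\|W_\mu^{1-\theta}\big\|=1.\tag{8}$$
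Given $B>0$ and $\mu,\nu\ge0$, put $\lambda=2\mu+\theta$. Let $\mathcal A$ consist of the contexts $s$ such that, for every factorization $s=vv'$ with possibly empty factors,
$$W_\mu(v)W_\lambda(v')\le e^{kB},\qquad W_\lambda(v)W_\mu(v')\le e^{kB},\qquad W_\nu(s)\le e^{kB}.\tag{9}$$

**Lemma 4.** The set defined by (9) satisfies
$$p(\mathcal A^c)\le(2k+3)e^{-kB},\qquad\eta\le e^{k((\nu+\theta)B-G(\nu))},\qquad\beta\le(k+1)e^{-k(M(\lambda)-\lambda B)}.$$

*Proof.* There are $2k+3$ statistics in (9), each with mean one under $p$. Markov's inequality gives the first bound. The second follows from (2), (8) and $1_{\mathcal A}\le(e^{kB}/W_\nu)^{\nu+\theta}$.

For the third, fix $0\le j\le k$. Write $s=vv'$ with $|v|=j$, and let $|y|=j$, so that $s\circ y=v'y$. By (9),
$$1_{\mathcal A}(vv')\,1_{\mathcal A}(v'y)\le\Big(\frac{e^{kB}}{W_\mu(v)W_\lambda(v')}\Big)^{\mu}\Big(\frac{e^{kB}}{W_\lambda(v')W_\mu(y)}\Big)^{\mu+\theta}.$$
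Apply the first identity of (8) to $v$ and $y$ with parameter $\mu$, and to $v'$ with parameter $\lambda$. Since $\lambda=2\mu+\theta$,
$$\begin{aligned}&u(vv')\,1_{\mathcal A}(vv')\,1_{\mathcal A}(v'y)\,e^{-Z(y)}\\&\qquad\le e^{k\lambda B-2jG(\mu)-(k-j)G(\lambda)}\;p(v)W_\mu(v)\;p(v')W_\lambda(v')\;W_\mu(y)^{1-\theta}.\end{aligned}$$
Take the norm in $y$ and sum over $v$ and $v'$. By (2) and (8),
$$\langle1_{\mathcal A}R^j1_{\mathcal A}\rangle\le e^{k\lambda B-2jG(\mu)-(k-j)G(\lambda)}\le e^{-k(M(\lambda)-\lambda B)}.$$
Summing over $j$ completes the proof. ∎

**Theorem 1.** Let $t\in(0,\infty]$ and $0<B<B^*$. Choose maximizers $\lambda$ and $\nu$ in (6), and put $\mu=(\lambda-\theta)/2$. As $k\to\infty$, the code given by (3), (4) and (9) satisfies
$$\delta=O\big(k^2e^{-kB}\big),\qquad\gamma=O\big(k\,e^{-kF(B)}\big).$$

*Proof.* By Lemma 3, $\mu>0$. Lemma 4 gives $\eta\le e^{-k(\nu+\theta)(B^*-B)}$, so the hypothesis of Lemma 2 holds for large $k$. The two lemmas then give both bounds. ∎

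### A. An Algorithm for Computing the Weights

The construction takes $O(k\,m^{k+1})$ real operations, which is $O(k)$ per entry of the code table.

> **Algorithm 1.** Input: $p$, $t$, $k$, and $B\in(0,B^*)$ with the parameters $\lambda,\mu,\nu$ of Theorem 1. For Problem 1, take $B=E$.
>
> 1. Mark the contexts satisfying (9), using prefix sums of $Z$.
> 2. Set $f_0=1_{\mathcal A}$ and compute $f_{n+1}=Tf_n$ for $0\le n\le2k-2$.
> 3. Form the reserve $K$ by (3) and the weights $q$ by (4).
> 4. Return $l=-\log q$.

For $t=\infty$ and $B=E$, the parameters satisfy $1/(1+\lambda)=a_0$ and $1/(1+\mu)=2a_0$. The first two conditions in (9) then become
$$Z(s)+Z(v)\ge0\quad\text{for every prefix and every suffix }v\text{ of }s.$$
In words, the saving of the Shannon code over the whole window must cover its loss on any initial or final segment. The third condition is a threshold on $Z(s)$ alone.

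## III. Optimal Memory Exponents

This section shows that the codes of Section II are optimal up to factors polynomial in $k$. For an arbitrary code of memory $k$, let
$$\mathcal A_q=\{s:\ q(x|s)\le e^{1/k}p(x)\text{ for all }x\}.$$
Let $p_{\min}=\min_xp(x)$. Outside $\mathcal A_q$, some $x$ has $q(x|s)-p(x)\ge p_{\min}/k$. Pinsker's inequality therefore gives
$$p(\mathcal A_q^c)\le\frac{k^2\delta}{2p_{\min}^2}.\tag{10}$$

**Lemma 5.** There are constants $c\ge1$ and $k_0$, depending only on $p$ and $t$, with the following property. For $k\ge k_0$ and every triple $(\tau,r,r')$ with $J\ge0$, every code of memory $k$ satisfies
$$\delta\ge k^{-c}e^{-kI}\qquad\text{or}\qquad\gamma\ge k^{-c}e^{-kJ}.$$

*Proof.* If $\gamma>1/k$, the second alternative holds. Assume that $\gamma\le1/k$, and write $\mathcal A=\mathcal A_q$.

*Step 1: the mean reserve on $\mathcal A$ is small.* Take $K$ from part 2 of Lemma 1, and a context $s_0$ with $K(s_0)=1$. Since $QK\le N_qK\le e^{\theta\gamma}K$,
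$$\langle K\rangle=Q^kK(s_0)\le e^{k\gamma}\le1+2k\gamma.$$
On $\mathcal A$ one has $N_qK\ge e^{-\theta/k}RK$, and hence
$$K(s)\ge e^{-2/k}RK(s),\qquad s\in\mathcal A.\tag{11}$$
For large $k$ this gives $K\ge e^{-2/k}\kappa\ge\sqrt\kappa$ on $\mathcal A$. Consequently $K-1\ge(1-\kappa^{-1/2})1_{\mathcal A}K$ everywhere, and
$$\langle1_{\mathcal A}K\rangle\le\frac{2k\gamma}{1-\kappa^{-1/2}}.\tag{12}$$

*Step 2: the reserve covers every continuation which stays in $\mathcal A$.* Let $j=\lfloor\tau k\rfloor$. A word of length $k+j$ has $j+1$ windows of length $k$, where window $i$ occupies positions $i+1,\dots,i+k$. Let $\chi$ be the indicator that all these windows lie in $\mathcal A$. Iterating (11) $j$ times and using $K\ge1$ gives
$$1_{\mathcal A}(s)K(s)\ge e^{-2}\,\big\|\chi(sy)\,e^{-Z(y)}\big\|,\tag{13}$$
where the norm is taken over $y\in\mathcal X^j$.

*Step 3: many costly continuations stay in $\mathcal A$.* Replace $\tau$ by $j/k$. Round $r'$ to a type of length $j$, and $r$ to a type of length $k-j$, ignoring a part of length zero. By the continuity bound for entropy [2, Ch. 17], this changes $kI$ and $kJ$ by $O(\log k)$, uniformly in the triple. It therefore suffices to prove the two alternatives for the rounded triple. The sign of $J$ is not used again.

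Consider words $\omega=vv'y$ with $|v|=|y|=j$ and $|v'|=k-j$. Let $\pi$ be the product measure which draws the symbols of $v$ and $y$ from $r'$, and those of $v'$ from $r$. Let $\Omega_0$ be the event that $v$, $v'$ and $y$ have types $r'$, $r$ and $r'$ exactly. The measure $\pi$ is constant on $\Omega_0$, and $\pi(\Omega_0)\ge(k+1)^{-3m}$ [2, Ch. 11].

Let $\pi_i$ be the law of window $i$ under $\pi$, and let $S_i$ be $\log(\pi_i/p)$ evaluated at that window. Put $\xi=\log(r'/p)$. On $\Omega_0$,
$$S_i=kI+\sum_{n=1}^i\big(\xi(y_n)-\xi(v_n)\big),\qquad0\le i\le j,$$
and the sum vanishes for $i=j$. Rotate $v$ and $y$ together, so that they start just after an index at which the partial sum is largest. The new word is in $\Omega_0$, and all its partial sums are non-positive. Each orbit of these rotations has at most $k$ elements. Hence the event
$$\Omega_1=\{\omega\in\Omega_0:\ S_i\le kI\text{ for all }i\}$$
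has $\pi(\Omega_1)\ge2b_k$, where $b_k=\frac12(k+1)^{-3m-1}$.

For each $i$, a change of measure gives
$$\pi\big(\Omega_1\cap\{\text{window }i\notin\mathcal A\}\big)\le e^{kI}p(\mathcal A^c).$$
If $(k+1)e^{kI}p(\mathcal A^c)>b_k$, then (10) gives the first alternative. Otherwise the event $\Omega=\Omega_0\cap\{\chi=1\}$ has $\pi(\Omega)\ge b_k$.

*Step 4: the cost of these continuations.* For $s=vv'$, let $\sigma(s)=r'\{y:sy\in\Omega\}$. A word $y$ of type $r'$ satisfies
$$p(y)=r'(y)e^{-jD(r'\|p)},\qquad Z(y)=j\big(D(r'\|u)-D(r'\|p)\big).$$
Since $\sigma^{1/\rho}\ge\sigma$ for $0<\sigma\le1$,
$$\big\|\chi(sy)e^{-Z(y)}\big\|\ge\sigma(s)\,e^{-j(D(r'\|u)-\theta D(r'\|p))}.$$
Whenever $\sigma(s)>0$, one also has
$$u(s)=\pi_0(s)\,e^{-jD(r'\|u)-(k-j)D(r\|u)}.$$
Multiplying these relations, summing over $s$ and using (13) yields
$$\langle1_{\mathcal A}K\rangle\ge e^{-2}\pi(\Omega)e^{-kJ}\ge e^{-2}b_ke^{-kJ}.$$
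Together with (12), this gives the second alternative. ∎

### A. Coding Theorem

**Theorem 2.** Consider Problem 1 for a non-uniform source $p$ with positive entries and $t\in(0,\infty]$. There are constants $c$, $c'$ and $k_0$, depending only on $p$ and $t$, such that for all $\alpha\in(0,1)$ and $k\ge k_0$,
$$\min\{\alpha,1-\alpha\}\,k^{-c}e^{-kE}\ \le\ \varepsilon_k\ \le\ c'k^2e^{-kE},$$
with $E$ given by (1). The code of Algorithm 1 with $B=E$ meets the upper bound for all $\alpha$ simultaneously.

*Proof.* By Lemma 3, $0<E<B^*$ and $F(E)=E$. The upper bound is thus Theorem 1 with $B=E$. Lemma 3 also supplies a triple with $I=J=E$. By Lemma 5, every code has $\max\{\gamma,\delta\}\ge k^{-c}e^{-kE}$. Both redundancies are non-negative, so the lower bound follows. ∎

Combining this with part 2 of Lemma 3 gives the result for the main pay-off of [1].

**Corollary 1.** Fix $\alpha\in(0,1)$ and a non-uniform $p$ with positive entries. Over codes of memory $k$,
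$$\inf_l\big\{\alpha\mathbb L_\infty(l)+(1-\alpha)\mathbb L_0(l)\big\}=\alpha\log m+(1-\alpha)\mathbb H(p)+e^{-kE+O(\log k)}.$$
Here $E=a_0\big(\log m-\mathbb H_{1-a_0}(p)\big)$, and $a_0$ is the unique solution in $(0,1/2)$ of
$$\sum_xp(x)^{1-2a}=m^{a}\sum_xp(x)^{1-a}.$$
The exponent is strictly smaller than the Chernoff information between $p$ and the uniform distribution.

### B. Limited-Redundancy Coding

The same lemmas solve a constrained form of the problem.

**Problem 2.** Given $B>0$, find the infimum $\Gamma_k(B)$ of $\gamma$ over codes of memory $k$ satisfying $\delta\le e^{-kB}$.

**Theorem 3.** Consider Problem 2 for a non-uniform source $p$ with positive entries and $t\in(0,\infty]$.

1. For fixed $0<B<B^*$, $\Gamma_k(B)=e^{-kF(B)+O(\log k)}$, and $F(B)\ge F(B^*)>0$.
2. For $B>B^*$, $\liminf_{k\to\infty}\Gamma_k(B)>0$.

*Proof.* Let $0<B<B^*$. Choose $\lambda,\mu,\nu$ as in Theorem 1, but use $B+3k^{-1}\log k$ in place of $B$ in (9). For large $k$, Lemmas 2 and 4 give $\delta\le e^{-kB}$ and $\gamma=O(k^{1+3\lambda}e^{-kF(B)})$.

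For the converse, put $B_k=B-(c+1)k^{-1}\log k$, with $c$ from Lemma 5. Apply that lemma to a triple with $I=B_k$ and $J=F(B_k)$. Its first alternative would give $\delta\ge ke^{-kB}$, which is excluded. Thus $\gamma\ge k^{-c}e^{-kF(B_k)}$. A finite convex function is locally Lipschitz, so $kF(B_k)=kF(B)+O(\log k)$. Finally, $F$ is non-increasing, and $F(B^*)>0$ by Lemma 3. This proves part 1.

Let $B>B^*$. Take $r$ from part 4 of Lemma 3, and choose $B'$ with $D(r\|p)<B'<B$. By (10) and the law of large numbers,
$$r(\mathcal A_q^c)\le e^{kB'}p(\mathcal A_q^c)+r\{s:\ r(s)>e^{kB'}p(s)\}\longrightarrow0,$$
uniformly over feasible codes. For finite $t$, Jensen's inequality gives
$$\frac1t\log\sum_{x^n}u(x^n)\Big(\frac{u(x^n)}{q(x^n|s)}\Big)^t\ge\sum_{x^n}r(x^n)\log\frac{u(x^n)}{q(x^n|s)}-\frac ntD(r\|u).$$
For $t=\infty$ the same holds with $\max_{x^n}\log\big(u(x^n)/q(x^n|s)\big)$ on the left and $1/t=0$. Divide by $n$ and let $n\to\infty$. By (16) in the Appendix,
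$$\gamma\ge\sum_{s,x}r(s)r(x)\log\frac{u(x)}{q(x|s)}-\frac1tD(r\|u).$$
The logarithm is at least $-Z(x)-1/k$ on $\mathcal A_q$, and at least $\log u(x)$ elsewhere. Therefore
$$\liminf_{k\to\infty}\Gamma_k(B)\ge D(r\|p)-\theta^{-1}D(r\|u)>0.\qquad∎$$

For $t=\infty$, the critical value $B^*$ is the Chernoff information. An average redundancy with a larger exponent thus forces a fixed positive expansion per symbol on the worst messages, however large the memory is.

### C. General Pay-Off and Chernoff Information

The function $\phi$ is strictly concave and vanishes at $0$ and $1$. Let $a^*\in(0,1)$ be its maximizer. The quantities $\phi$, $a^*$, $C$ and $E$ all depend on $t$.

**Proposition 3.** The equality $E=C$ holds if and only if
$$\big(1+(1-\theta)a^*\big)\,\phi\Big(\frac{2a^*}{1+(1-\theta)a^*}\Big)\ge\phi(a^*).\tag{14}$$
For each non-uniform $p$ with positive entries, (14) holds for all sufficiently small $t$ and fails for all sufficiently large $t$.

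*Proof.* The substitution $a=1/(1+\lambda)$ turns (1) into
$$E=\max_{0<a\le1}\min\Big\{\phi(a),\ \big(1+(1-\theta)a\big)\,\phi\Big(\frac{2a}{1+(1-\theta)a}\Big)\Big\}.\tag{15}$$
The first term equals $C$ only at $a^*$, which proves the criterion. At $\theta=1$ the criterion fails strictly, because $\phi(2a^*)<\phi(a^*)$. Both sides of (14) are continuous in $\theta$, so it also fails for large finite $t$.

For small $t$, put $\Lambda(z)=\log\sum_xp(x)^{1-z}$. Then $\Lambda''(0)>0$ because $p$ is non-uniform. Uniformly for $a\in[0,2]$,
$$\phi(a)=a\Lambda(\theta)-\Lambda(a\theta)=\tfrac12\Lambda''(0)\theta^2\,a(1-a)+O(\theta^3).$$
Hence $a^*\to1/2$ as $\theta\to0$. After division by $\frac12\Lambda''(0)\theta^2$, the left side of (14) tends to $1/3$ and the right side to $1/4$. ∎

## IV. Illustrative Examples

### A. A source with four symbols

Take the source $p=(8,4,2,1)/15$ used in [1], with $t=\infty$. Solving the equation of Corollary 1 numerically gives $a_0\approx0.34$ and $E\approx0.059$, while $C\approx0.067$. As $\varepsilon\to0$, the least memory giving an excess of $\varepsilon$ per symbol is asymptotic to $E^{-1}\log(1/\varepsilon)$, or about $17\log(1/\varepsilon)$, for every fixed $\alpha\in(0,1)$. By Proposition 1, block codes need a length asymptotic to $h(\alpha)/\varepsilon$.

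### B. Nearly uniform sources

Fix $t$ and let $p$ tend to the uniform distribution. Then $\Lambda''(z)/\Lambda''(0)\to1$ uniformly on $[0,2]$, since $\Lambda''(z)$ is the variance of $\log p(X)$ under a tilted law whose ratio to $p$ tends to one. It follows that $\phi(a)/(4C)\to a(1-a)$ uniformly on $[0,2]$.

In this limit the two terms of $M$ are proportional to $\lambda/(1+\lambda)$ and $2(\lambda-\theta)/(2+\lambda-\theta)$. They cross at
$$\lambda_\theta=\tfrac12\big(\theta+\sqrt{\theta^2+8\theta}\big).$$
The maximum in (1) is at $\max\{1,\lambda_\theta\}$, and $\lambda_\theta>1$ exactly when $t>1/2$. Consequently
$$\frac EC\longrightarrow\begin{cases}1,&0<t\le1/2,\\[2pt]4\lambda_\theta/(1+\lambda_\theta)^2,&1/2<t\le\infty.\end{cases}$$
For the maximum and average length pay-off, the limiting ratio is $8/9$.

## V. Conclusion and Future Directions

For a known memoryless source and real-valued lengths, the excess pay-off of codes with memory $k$ has been determined up to polynomial factors, under the maximum-and-average and exponential-and-average criteria of [1]. The codes use the Shannon lengths on a trusted set of contexts and a reserve rule elsewhere. The need to hold a reserve can lower the exponent below that of the associated hypothesis test, and for maximum length it always does.

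The exact power of $k$ in $\varepsilon_k$ and the behavior of $\Gamma_k(B)$ at $B=B^*$ are not determined here. Markov sources, and codes with a general finite state in place of a window, are also left open.

## Appendix: Proofs

### A. Proof of Propositions 1 and 2

Let $u$ be uniform, and let $w=\alpha u+(1-\alpha)p$ on $\mathcal X^n$. The lengths $-\log w$ have maximum at most $n\log m-\log\alpha$, and average at most $n\mathbb H(p)-\log(1-\alpha)$. This gives the upper bound in Proposition 1.

Conversely, a maximum is at least an average under $u$, so every block code has pay-off at least $\sum w\,l\ge\mathbb H(w)$. The entropy $\mathbb H(w)$ equals $n(\alpha\log m+(1-\alpha)\mathbb H(p))$ plus the mutual information between $X^n$ and the component of the mixture which generated it. Since $p\ne u$, the component can be identified with vanishing error probability. By Fano's inequality, the mutual information tends to $h(\alpha)$.

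For Proposition 2, consider the graph on $\mathcal X^k$ with an edge from $s$ to $s\circ x$ for each pair $(s,x)$. The rate $\mathbb L_\infty(l)$ is the largest mean length of a cycle. Probability vectors $\pi$ on the edges with equal marginals are exactly the convex combinations of uniform measures on cycles. Thus $\mathbb L_\infty(l)=\max_\pi\sum\pi(s,x)l(x|s)$.

The pay-off is therefore $\max_w\sum w\,l$, where $w=\alpha\pi+(1-\alpha)p$ ranges over the set in the statement. This set is compact and convex, the set of codes is convex, and the sum is bilinear. The minimax theorem [19] allows the infimum and the maximum to be exchanged. Finally, $\inf_l\sum w\,l=\mathbb H_w(X_{k+1}|X^k)$. ∎

### B. Proof of Lemma 1

For finite $t$, one has $p(x)=u(x)^\rho e^{t\mathbb H_{1-\theta}(p)}$ and
$$N_q^n1(s)=\Big(\sum_{x^n}u(x^n)^\rho\,q(x^n|s)^{-t}\Big)^{1/\rho}.$$
For $t=\infty$, $N_q^n1(s)=\max_{x^n}m^{-n}/q(x^n|s)$. In both cases
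$$\theta\gamma=\lim_{n\to\infty}\frac1n\log N_q^n1(s),\tag{16}$$
provided that the limit exists. Then $\gamma\ge0$ follows from $N_q1\ge Q1=1$. Part 1 follows from $N_q^n1\le e^{nc}K/\min K$.

For finite $t$, the matrix with entry $u(x)^\rho q(x|s)^{-t}$ at $(s,s\circ x)$, and zeros elsewhere, is irreducible. Let $g$ be its positive Perron eigenvector. Then $K=g^{1/\rho}$ is a positive eigenfunction of $N_q$. Hence the limit (16) exists, does not depend on $s$, and is the logarithm of the corresponding eigenvalue of $N_q$.

For $t=\infty$, give the edge $(s,x)$ the weight $\log\big(u(x)/q(x|s)\big)$. The graph is strongly connected, and every walk decomposes into cycles and a simple path. Thus the limit (16) is the maximum cycle mean, and $K=\sup_{n\ge0}e^{-n\gamma}N_q^n1$ is finite. Since $N_q$ commutes with suprema, $N_qK\le e^\gamma K$.

In both cases, rescaling $K$ gives part 2. ∎

### C. Proof of Lemma 3

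The derivative $\phi'(a)$ is the mean of $Z$ under $r_a$, and $-\phi''(a)$ is its variance, which is positive. Direct calculation gives
$$D(r_a\|p)=\phi(a)-a\phi'(a),\qquad D(r_a\|u)=\phi(a)+(1-a)\phi'(a).$$
With $a=1/(1+\mu)$, it follows that
$$G'(\mu)=D(r_a\|p)>0,\qquad G(\mu)-\mu G'(\mu)=D(r_a\|u),\qquad G''(\mu)=a^3\phi''(a)<0.\tag{17}$$
Also $G(0)=0$ and $G(\mu)=\phi(a)/a\le\phi'(0)$. Hence $M$ is continuous, concave and bounded on $[0,\infty)$, and $M(\lambda)>0$ exactly when $\lambda>\theta$. The maxima in (1) and (6) are therefore attained. Every maximizer $\nu$ is positive, and $0<E\le C$.

*Part 2.* For $\theta=1$ and $a=1/(1+\lambda)$,
$$\frac{M(\lambda)}{1+\lambda}=\min\{\phi(a),\phi(2a)\}.$$
Let $a^*$ be the maximizer of $\phi$. The difference $\phi(a)-\phi(2a)$ is negative on $(0,a^*/2]$, strictly increasing on $[a^*/2,a^*]$, and positive for $a\ge a^*$. It has a unique positive zero $a_0$, which lies in $(a^*/2,a^*)$. The minimum increases up to $a_0$ and decreases afterwards, so $E=\phi(a_0)<C$. Since $\phi(2a_0)>0$, necessarily $2a_0<1$. Finally, $B^*=\max_\nu G(\nu)/(1+\nu)=C$.

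*Part 1.* The inequality $M(\lambda)-\lambda E\le E$ holds for all $\lambda\ge0$, with equality at a maximizer of (1). Thus $F(E)=E$. If $\theta<1$, then $B^*>\max_\nu G(\nu)/(1+\nu)=C\ge E$. If $\theta=1$, then $E<B^*$ by part 2.

*Part 3.* As a maximum of non-increasing affine functions, $F$ is convex and non-increasing. Let $\nu$ attain $B^*$. Strict monotonicity and strict concavity give $G(\nu+\theta)>G(\nu)$ and $2G(\nu/2)>G(\nu)$. Hence
$$M(\nu+\theta)>G(\nu)=(\nu+\theta)B^*,$$
and so $F(B^*)>0$.

For $0<B\le B^*$, positivity of $F(B)$ forces every maximizer $\lambda$ to exceed $\theta$. Put $\mu=(\lambda-\theta)/2$. At this interior maximum, $B$ is a supergradient of $M$. It is therefore a convex combination of the derivatives of those terms of $M$ which attain the minimum. That is, for some $\tau\in[0,1]$,
$$B=(1-\tau)G'(\lambda)+\tau G'(\mu),\qquad M(\lambda)=(1-\tau)G(\lambda)+2\tau G(\mu).$$
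Take $r=r_{1/(1+\lambda)}$ and $r'=r_{1/(1+\mu)}$. By (17) and $\lambda=2\mu+\theta$, the quantities (7) are $I=B$ and $J=M(\lambda)-\lambda B=F(B)$.

*Part 4.* At a maximizer $\nu>0$, the first-order condition is $G'(\nu)=B^*$. Choose $\nu'\in(0,\nu)$ so close to $\nu$ that $d=G'(\nu')$ lies in $(B^*,B)$. For $r=r_{1/(1+\nu')}$, (17) gives $D(r\|p)=d$ and
$$D(r\|u)=G(\nu')-\nu'd\le(\nu'+\theta)B^*-\nu'd<\theta d.\qquad∎$$
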